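# Lower Bounds on the Bandwidth of Spiked Wishart Matrix Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The eigenvalues of a real Wishart matrix with $k$ spikes can be sampled from a lower triangular matrix with independent entries on $k+1$ diagonals. We prove that, if the spikes are distinct and there are at least as many observations as variables, no lower triangular matrix with independent entries does this with fewer diagonals. The laws of the entries are arbitrary. We then allow dependent entries in one corner and construct a sampler with $\max(k_+,k_-)+1$ diagonals, where $k_+$ and $k_-$ count the spikes above and below 1. Among band matrices whose last few columns are those of the unspiked model, independent of the other columns, this number is optimal. That holds whenever both dimensions exceed $2\max(k_+,k_-)$, provided in the pseudo-Wishart case that $k_+\ge k_-$.

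## Introduction

Let $G$ be a real $m\times n$ matrix with independent $N(0,\Sigma)$ columns, where $\Sigma$ is positive definite, so that $GG^T$ is Wishart. The *spikes* are the eigenvalues of $\Sigma$ other than 1. Counted with multiplicity, $k_+$ of them are above 1 and $k_-$ are below, and $k=k_++k_-$. Call a real random $m\times n$ matrix $H$ a *model* if the eigenvalues of $HH^T$ and $GG^T$ have the same joint distribution. Say that $H$ has *bandwidth* $b$ if $H_{ij}=0$ unless $0\le i-j\le b$.

For $n\ge m$ and any $\Sigma$, there is a full triangular model with independent entries (Bartlett 1933). Bandwidth 1 is enough when $k=0$ (Dumitriu and Edelman 2002) and when $k=1$ (Bloemendal and Virág 2013; Forrester 2013, 2024). For general $k$, (Brooks 2024) gives a sampler of bandwidth $k$ with independent entries. The same band form appears in (Bloemendal and Virág 2016) and is used in (Ramírez and Rider 2017) and (Rider and Valkó 2026). These works give constructions, and we know of no earlier lower bound.

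Here, we ask how far the bandwidth $k$ can be reduced. Some restriction is needed, since the diagonal matrix of singular values of $G$ is itself a model. The sampler of (Brooks 2024) suggests two restrictions.

The first is independence of the entries. For $n\ge m$, Theorem 1 shows that this forces bandwidth at least $r-1$, where $r$ is the number of distinct eigenvalues of $\Sigma$. Bandwidth $k$ is therefore optimal for $k<m$ distinct spikes.

The second is that the columns far from the top left corner are those of the unspiked model, independent of the rest. If the corner may have dependent entries, Theorem 2 lowers the bandwidth to $\max(k_+,k_-)$. Theorem 3 gives the matching lower bound when $k<\min(m,n)$ and either $n\ge m$ or $k_+\ge k_-$. It holds even if only the last $b+1$ nonzero columns are kept.

Both lower bounds come from rare events on which several eigenvalues nearly coincide. An exact model must give these events the right probability.

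## Preliminaries

Put $\nu=\min(m,n)$. Eigenvalues are listed in decreasing order. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line.

We use the following reduction (Bloemendal and Virág 2016, equation (2.5); Brooks 2024). Let $Z$ be a $p\times q$ standard Gaussian matrix and let $b\ge1$. There are random orthogonal matrices $U,V$, with $U$ fixing the first $\min(b,p)$ coordinates, such that $UZV$ has bandwidth $b$ and independent entries. The entries are $\chi_{q-i+1}$ at $(i,i)$, $\chi_{p-i+1}$ at $(i,i-b)$, and $N(0,1)$ in between. Denote such a matrix by $H_b(p,q)$.

Deleting the first $s$ rows and columns of $H_b(m,n)$ leaves $H_b(m-s,n-s)$. Let $F_1$ be $s\times s$ and let $F_2$ vanish below its $b$th row. Then $UF_2=F_2$, so
$$
\begin{bmatrix}F_1&0\\F_2&Z\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}F_1&0\\F_2&H_b(m-s,n-s)\end{bmatrix}
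\tag{1}
$$
have the same singular value distribution whenever the lower right blocks are independent of $(F_1,F_2)$.

For $n\ge m$, the Wishart density is proportional to $(\det W)^{(n-m-1)/2}e^{-\operatorname{tr}\Sigma^{-1}W/2}$. For all $m,n$, the $\nu$ nonzero eigenvalues have density proportional to
$$
\prod_i\lambda_i^{(|m-n|-1)/2}\prod_{i<j}(\lambda_i-\lambda_j)\int_{O(m)}e^{-\operatorname{tr}(\Sigma^{-1}O\Lambda O^T)/2}\,dO,
\tag{2}
$$
where $\Lambda$ is $\operatorname{diag}(\lambda)$ padded with zeros (James 1964; Uhlig 1994). Lebesgue measure $dS$ on symmetric matrices induces $c\prod_{i<j}(\mu_i-\mu_j)\,d\mu$ on their eigenvalues. By GOE we mean the density $ce^{-\|S\|_F^2/2}$.

We also need two classical theorems. If a finite sum of independent variables is normal, then each is normal or constant (Cramér 1936). If $M$ is symmetric and $L$ is invertible, the $i$th eigenvalue of $LML^T$ is that of $M$ times a factor between $\|L^{-1}\|^{-2}$ and $\|L\|^2$ (Ostrowski's theorem; Horn and Johnson 2013, Theorem 4.5.9).

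**Lemma.** *The GOE spectrum is not the union of two independent, almost surely nonempty, random sets of points.*

Suppose it is. The one- and two-point intensities $\rho_1,\rho_2$ of the GOE are continuous, with $\rho_1>0$ and $\rho_2(u,u)=0$. Write the intensities of the two sets as $\phi\rho_1$ and $(1-\phi)\rho_1$. Independence gives
$$
\phi(u)(1-\phi(v))\le\frac{\rho_2(u,v)}{\rho_1(u)\rho_1(v)}
$$
almost everywhere. Averaging over small squares extends this to all pairs of Lebesgue points of $\phi$. Taking $u=v$ shows that $\phi$ is 0 or 1 at those points. Since the right side is below 1 near the diagonal, every real number has a neighbourhood in which only one of the two values occurs. So $\phi$ is almost everywhere 0 or almost everywhere 1, and one of the sets is empty. This proves the Lemma.

## Models with independent entries

For a lower triangular $H$, let $\Gamma$ be the graph on $\{1,\dots,m\}$ that joins $i>j$ when $H_{ij}$ is not almost surely zero.

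**Theorem 1.** *Let $n\ge m\ge2$, and let the distinct eigenvalues of $\Sigma$ have multiplicities $m_1,\dots,m_r$. Let $H$ be a lower triangular model with independent entries. Then the vertices of $\Gamma$ can be partitioned into sets $V_1,\dots,V_r$ with $|V_p|=m_p$ such that*

1. *each $V_p$ induces a connected subgraph, and*
2. *for $p\ne q$, at least $m_pm_q/(m-1)$ edges join $V_p$ to $V_q$.*

**Corollary.** *Let $n\ge m\ge2$, and consider lower triangular models with independent entries.*

1. *Every such model needs bandwidth at least $r-1$. If $r=m$, no entry on or below the diagonal is almost surely zero.*
2. *If there are $k<m$ spikes, all distinct, then every such model has at least $k+1$ nonzero diagonals, consecutive or not.*
3. *A bidiagonal one exists if and only if some eigenvalue of $\Sigma$ has multiplicity at least $m-1$.*

The entries are not assumed to have densities. The regularity we need comes from magnifying their laws, as in the method of tangent measures (Preiss 1987). The last $n-m$ columns of $H$ vanish, so we regard $H$ as square. Put $A=\Sigma^{-1}/2$ and $d=m(m+1)/2$. Call a function of a symmetric matrix *invariant* if it depends only on the eigenvalues.

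**Step 1: magnifying near a scalar matrix.** Let $\delta\to0$, and take either $x=1$ or $x=\delta^{-2}$. Put $B=0$ in the first case and $B=A$ in the second. Define
$$
y_i=\frac{H_{ii}^2-x}{\delta\sqrt x},\qquad
\varepsilon_i=\operatorname{sign}H_{ii},\qquad
h_{ij}=\frac{H_{ij}}{\delta}\quad(i>j),\qquad
S_\delta=\frac{HH^T-xI}{\delta\sqrt x},
$$
with $\operatorname{sign}0=1$. The pairs $(y_i,\varepsilon_i)$ and the variables $h_{ij}$ are all independent. Let $S$ be the symmetric matrix with $S_{ii}=y_i$ and $S_{ij}=\varepsilon_jh_{ij}$ for $i>j$.

With $\eta=\delta/\sqrt x$, the matrix $H\operatorname{diag}(\varepsilon)/\sqrt x$ is the Cholesky factor of $I+\eta S_\delta$. Its entries are $\sqrt{1+\eta y_i}$ and $\eta\varepsilon_jh_{ij}$. The Cholesky map is a diffeomorphism near $I$. Hence $S_\delta-S\to0$ uniformly on any set where either $S$ or $S_\delta$ is bounded.

By the Wishart density, there are $c_\delta>0$ such that
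$$
c_\delta^{-1}\,\mathbb Ef(S_\delta)\longrightarrow\int f(S)e^{-\operatorname{tr}BS}\,dS
$$
for every continuous invariant $f$ of compact support. Let $\square_R$ be the set where all $|y_i|$ and $|h_{ij}|$ are at most $R$. It follows that $\mathbb P(\square_R)\le C_Rc_\delta$ and $\mathbb P(\square_1)\ge c\,c_\delta$ for small $\delta$.

Multiply the law of each $(y_i,\varepsilon_i)$ and each $h_{ij}$ by a constant, so that its factor of $\square_1$ has mass 1. The product of these measures has bounded mass on each $\square_R$. For $R\ge1$ every factor contributes at least 1, so each factor is locally bounded.

Pass to a subsequence along which, for both choices of $x$, all factors converge vaguely and $\mathbb P(\square_1)/c_\delta$ converges. We obtain product measures $\omega_B$ satisfying
$$
\int f(S)\,d\omega_B=c_B\int f(S)e^{-\operatorname{tr}BS}\,dS,\qquad B\in\{0,A\},
\tag{3}
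$$
with $c_B>0$. This is an equality of Radon measures on spectra, so it holds for every nonnegative invariant Borel $f$. Write $\tau_e$ for the factor belonging to $h_e$, where $e=(i,j)$. It is *the same for both values of $B$*, because $h_e$ does not involve $x$.

Weight both sides of (3) by $e^{-\|S\|_F^2/2}$ and normalize. On the left the $y_i$ are independent, since $\|S\|_F^2=\sum y_i^2+2\sum h_e^2$. On the right the trace is normal with variance $m$. By Cramér's theorem the $y_i$ are normal or constant, with variances summing to $m$.

No variance exceeds 1, because (3) makes $e^{-u\|S\|_F^2}$ integrable under $\omega_B$ for every $u>0$. So all the variances equal 1. Removing the weight, the $i$th diagonal factor of $\omega_B$, summed over the sign, is
$$
c\,e^{-a_iy}\,dy
\tag{4}
$$
for some real $a_i$. When $B=0$, (3) gives $\omega_0(\square_R)\le CR^d$, which forces $a_i=0$. From now on, $a_i$ refers to $B=A$, and $D=\operatorname{diag}(a_i)$.

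**Step 2: growth of one off-diagonal factor.** We claim that
$$
0<\tau_e[-Ru,Ru]\le CR^{m-1}\,\tau_e[-u,u]\qquad(u>0,\ R\ge1).
\tag{5}
$$
By (3), $\omega_0(\square_u)\ge cu^d$, which gives positivity. For $e=(i,j)$, consider the set where
$$
|h_e|\le Ru,\qquad Ru\le y_i\le2Ru,\qquad|y_j-h_e^2/y_i|\le u,
$$
and all other $y$ and $h$ coordinates lie in $[-u,u]$. The diagonal factors of $\omega_0$ are multiples of Lebesgue measure, so this set has mass
$$
\frac R2\cdot\frac{\tau_e[-Ru,Ru]}{\tau_e[-u,u]}\cdot\omega_0(\square_u).
$$
On this set, $S$ is within $Cu$ of a rank one matrix of norm at most $3Ru$. So one eigenvalue is $O(Ru)$ and the others are $O(u)$. By (3) and the Vandermonde factor, the mass is at most $CR^mu^d$. This proves (5).

Let $\tau_e^t$ be the image of $\tau_e$ under $h\mapsto h/\sqrt t$, normalized to give $[-1,1]$ mass 1. Then
$$
\tau_e^t[-R,R]\le CR^{m-1}\qquad(t>0,\ R\ge1).
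\tag{6}
$$

**Step 3: the partition and its connectedness.** Take $B=A$ in (3), weight by $e^{-\|S\|_F^2/2t}$, and normalize. On the right, $S=-tA+\sqrt t\,N$ with $N$ a GOE matrix. On the left, write $S=-tD+\sqrt t\,N_t$. By (4), $N_t$ has a standard normal diagonal. Up to sign, its other entries have laws proportional to $e^{-h^2}\tau_e^t(dh)$. By (6), the family $N_t$ is tight.

Dividing by $t$ and letting $t\to\infty$ shows that $D$ and $A$ have the same eigenvalues. We may therefore replace $A$ by $D$ on the right of (3). Label the distinct eigenvalues $\alpha_1<\dots<\alpha_r$, with multiplicities $m_1,\dots,m_r$, and set $V_p=\{i:a_i=\alpha_p\}$. Subscripts $pq$ will denote the $V_p\times V_q$ block.

Uniformly for bounded $N$, the $p$th cluster of eigenvalues of $-\sqrt t\,D+N$ consists of the eigenvalues of $N_{pp}$ shifted by $-\sqrt t\,\alpha_p$, up to $o(1)$. So the spectrum of $(N_t)_{pp}$ converges in law to a GOE spectrum.

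If $V_p$ were disconnected, $(N_t)_{pp}$ would be a direct sum of two independent tight random matrices. A subsequential limit would contradict the Lemma. This proves the first assertion.

**Step 4: edges between the parts.** Fix $\xi_1>\dots>\xi_r$, and let $\Xi$ be diagonal with entry $\xi_p$ on $V_p$. Let $\bar\alpha,\bar\xi\in\mathbb R^m$ list $\alpha_p$ and $\xi_p$, each $m_p$ times, in order of increasing $p$. Let $P_l$ be the coordinate projection onto $V_1\cup\dots\cup V_l$, and let $n_l$ be its rank. For $S$ with eigenvalues $\mu$, the variational principle gives
$$
\Delta_l:=\mu_1+\dots+\mu_{n_l}-\operatorname{tr}P_lS\ \ge0.
$$
Write $S=t\Xi+\sqrt t\,N$. Summation by parts gives the exact identities
$$
\operatorname{tr}DS-\bar\alpha\cdot\mu=\sum_{l<r}(\alpha_{l+1}-\alpha_l)\Delta_l,
\qquad
\|N\|_F^2=\frac{|\mu-t\bar\xi|^2}{t}+2\sum_{l<r}(\xi_l-\xi_{l+1})\Delta_l.
\tag{7}
$$
We apply (3) to $f=\exp(\bar\alpha\cdot\mu-|\mu-t\bar\xi|^2/t)$. By (7), $fe^{-\operatorname{tr}DS}=e^{-E_t(N)}$, where
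$$
E_t(N)=\frac{|\mu-t\bar\xi|^2}{t}+\sum_{l<r}(\alpha_{l+1}-\alpha_l)\Delta_l\ \ge\ c\|N\|_F^2
\tag{8}
$$
and $c$ does not depend on $t$.

Second-order perturbation theory for $\Xi+N/\sqrt t$ gives
$$
\Delta_l\to\sum_{p\le l<q}\frac{\|N_{pq}\|_F^2}{\xi_p-\xi_q}
$$
locally uniformly in $N$. Combining this with (7),
$$
E_t(N)\to E(N):=\sum_p\|N_{pp}\|_F^2+\sum_{p<q}\frac{\alpha_q-\alpha_p}{\xi_p-\xi_q}\|N_{pq}\|_F^2.
$$

Express the measure $e^{\operatorname{tr}DS}\omega_A$ in the variables $N_{ii}$ and $h_e/\sqrt t$, and sum over the signs. By (4) and translation invariance, the result is Lebesgue measure times $\bigotimes_e\tau_e^t$, up to a constant that depends on $t$ but not on $\xi$.

Choose $t\to\infty$ so that each $\tau_e^t$ has a vague limit $\tau_e^*$. By (6) and (8), we may replace $E_t$ by $E$, which does not involve the signs, and pass to the limit on both sides of (3). The factors from within the parts do not depend on $\xi$. Neither do those from non-edges, for which $\tau_e^*$ is the point mass at 0. We obtain
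$$
\prod_{p<q}\psi_{pq}(\xi_p-\xi_q)=C\prod_{p<q}(\xi_p-\xi_q)^{m_pm_q/2},
\qquad
\psi_{pq}(w)=\prod_e\int e^{-(\alpha_q-\alpha_p)h^2/w}\,\tau_e^*(dh).
\tag{9}
$$
Here $C$ does not depend on $\xi$, and $e$ ranges over the $e_{pq}$ edges between $V_p$ and $V_q$. By (6), $\psi_{pq}$ is smooth and positive on $(0,\infty)$, and
$$
c\le\psi_{pq}(w)\le Cw^{(m-1)e_{pq}/2}\qquad(w\ge1).
\tag{10}
$$

Take logarithms in (9) and apply $\partial^2/\partial\xi_p\partial\xi_q$. This shows that $\log\psi_{pq}(w)-\tfrac12m_pm_q\log w$ is affine in $w$. By (10) it is $O(\log w)$ at infinity, so it is constant. The upper bound in (10) now gives $m_pm_q\le(m-1)e_{pq}$. This proves Theorem 1.

For the Corollary, suppose that $H$ has bandwidth $b$. Since $V_p$ is connected, the integers $t$ for which $\{t,\dots,t+b\}$ meets $V_p$ form an interval. Any two parts are joined by an edge, so these intervals meet pairwise and hence have a common point. Thus $r\le b+1$. If $r=m$, then $\Gamma$ is complete, and the diagonal entries are nonzero because $H$ is invertible. This gives the first statement.

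For the second, $r=k+1$ and $\Gamma$ is connected, which settles $k\le1$. For $k\ge2$, the spikes give pairwise adjacent vertices $i_1<\dots<i_k$. Suppose that at most $k-1$ subdiagonals are used. Then the edge lengths are exactly $i_2-i_1,\dots,i_k-i_1$. The lengths $i_3-i_2,\dots,i_k-i_2$ must be the smallest $k-2$ of these, so the $i_a$ form an arithmetic progression. Its step divides every edge length, and so equals 1 by connectedness. The bandwidth is then $k-1$, contrary to the first statement.

For the third, $b=1$ forces $r\le2$. If $r=2$, the two parts are intervals joined by one edge. Hence $m_1m_2\le m_1+m_2-1$, which means $\min(m_1,m_2)=1$. The converse follows by rescaling the single spike model.

## A narrower model with a dependent corner

**Theorem 2.** *Let $b=\max(k_+,k_-)$ and suppose that $1\le b<\nu$. There is a model of bandwidth $b$ such that*

1. *its columns after the $b$th are distributed as in $H_b(m,n)$ and are independent of the first $b$ columns, and*
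2. *its first $b$ columns are computed from $O(b^2)$ independent normal and $\chi$ variables in $O(b^3)$ operations.*

The idea is to let a spike above 1 share a diagonal with a spike below 1. Let $u_1,\dots,u_b$ be the spikes above 1 and $w_1,\dots,w_b$ those below, padding the end of the shorter list with ones. Put $k_0=\min(k_+,k_-)$, so that $k_0\le m-b$. Define
$$
L=\begin{bmatrix}T&0\\R&I_{m-b}\end{bmatrix},\qquad
T=\operatorname{diag}(\sqrt{u_iw_i}),\qquad
R_{ii}=\sqrt{(u_i-1)(1-w_i)}\quad(i\le k_0),
$$
with all other entries of $R$ zero. For $i\le k_0$, the block of $LL^T$ on coordinates $i$ and $b+i$ has determinant $u_iw_i$ and trace $u_i+w_i$. The rest of $LL^T$ is diagonal and holds the unpaired spikes and ones. So $LL^T$ has the eigenvalues of $\Sigma$, and $LG_0$ is a model when $G_0$ is standard Gaussian.

Rotate the columns so that the first $b$ rows of $G_0$ become $[B\ \ 0]$, where $B$ is their lower triangular Bartlett factor. The rotation is independent of the other rows, so the model becomes
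$$
\begin{bmatrix}TB&0\\RB+N&Z\end{bmatrix},
$$
where $B,N,Z$ are independent and $N,Z$ are standard Gaussian.

Next rotate the last $m-b$ rows to replace $RB+N$ by its upper triangular QR factor $F_2$. This leaves $Z$ standard Gaussian and independent of the first $b$ columns. By (1), we may replace $Z$ by $H_b(m-b,n-b)$. The result has bandwidth $b$, since $TB$ is lower triangular and $F_2$ is upper triangular.

The rows of $RB+N$ after the first $k_0$ are standard Gaussian. Replacing them by their own triangular factor does not change the Gram matrix, and that factor has $O(b^2)$ independent normal and $\chi$ entries. So $F_2$ comes from the QR factorization of a matrix with at most $2b$ rows. This proves Theorem 2.

For example, two spikes $u>1>w$ need only the bidiagonal matrix $H_1(m,n)$ with two entries changed:
$$
H_{11}=\sqrt{uw}\,\zeta,\qquad
H_{21}=\Big[\big(\sqrt{(u-1)(1-w)}\,\zeta+g\big)^2+\chi^2_{m-2}\Big]^{1/2},
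$$
where $\zeta\sim\chi_n$ and $g\sim N(0,1)$. For $n\ge m\ge3$, the Corollary shows that no bidiagonal model for this covariance has independent entries.

The random inputs do not depend on the values of the spikes. The reparametrized gradients of (Brooks 2024) therefore remain available as long as no spike crosses 1.

## Models with unspiked final columns

**Theorem 3.** *Let $k<\nu$ and $1\le b<\nu$, and put $s=\nu-b-1$. Let $H$ be a model of bandwidth $b$ whose columns $s+1,\dots,\nu$ are jointly distributed as in $H_b(m,n)$ and are independent of the first $s$ columns. Then*

1. *$b\ge k_+$, and*
2. *$b\ge k_-$ if $n\ge m$.*

The first $s$ columns may have any joint law. When $\nu>2\max(k_+,k_-)$, the model of Theorem 2 belongs to this class. It is then optimal in the class if $n\ge m$ or $k_+\ge k_-$.

The proof compares two costs. In the Wishart distribution, adding one eigenvalue to a cluster of $j$ eigenvalues of width $\epsilon$ costs a factor $\epsilon^{j+1}$. The last columns of $H$ can do it at cost $\epsilon^{b+1}$.

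Let $X\to\infty$ and $\epsilon=e^{-\sqrt X}$. Write $f\preceq g$ if $f\le X^Cg$ for large $X$. We treat the two assertions together:

- In *case $+$*, put $j=k_+$ and $x=X$.
- In *case $-$*, where $n\ge m$, put $j=k_-$ and $x=1$.

We may assume $j\ge1$. Let $W=HH^T$, and work with the $\sigma$-finite measure $\mathbb Q=e^{\operatorname{tr}W/2}\,\mathbb P$.

**Step 1: estimates from the Wishart density.** Let $\theta_1\ge\dots\ge\theta_m$ be the eigenvalues of $\Theta=(I-\Sigma^{-1})/2$, and let $\theta$ be the sum of the positive ones. Under $\mathbb Q$, the integral in (2) becomes $J=\int e^{\operatorname{tr}\Theta O\Lambda O^T}dO$. It satisfies
$$
c(1+\lambda_1)^{-C}e^{\sum\theta_i\lambda_i}\le J\le e^{\sum\theta_i\lambda_i}.
$$
The upper bound is the maximum of the integrand. For the lower bound, integrate within distance $1/(1+\lambda_1)$ of a maximizer.

Let $\mathcal E$ be the event that all nonzero eigenvalues lie in $(1,X)$, that $j$ of them are within $\epsilon$ of $x$, and that the others are at distance at least $X/2$ from $x$. Restrict the other nonzero eigenvalues to $(1,2)$ in case $+$ and to $(X-1,X)$ in case $-$. Integrating (2) gives
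$$
\mathbb Q(\mathcal E)\succeq\epsilon^{j(j+1)/2}e^{\theta X}.
\tag{11}
$$
For any fixed $C$, the upper bound on $J$ gives
$$
\mathbb Q\big(\|W\|\le X+C,\ \text{at least $j+1$ eigenvalues within $X^C\epsilon$ of $x$}\big)\preceq\epsilon^{(j+1)(j+2)/2}e^{\theta X},
\tag{12}
$$
$$
\mathbb Q\big(\|W\|\le X+C,\ \text{fewer than $j$ eigenvalues within $X/5$ of $x$}\big)\preceq e^{(\theta-c)X}.
\tag{13}
$$
For (13), note that in case $+$ we have $\lambda_j\le4X/5$ and $\theta_j>0$. In case $-$ we have $\lambda_{m-j+1}\ge X/5$ and $\theta_{m-j+1}<0$.

**Step 2: coordinates for the model.** By (1), we may replace the last block of $H$ by a standard Gaussian matrix $Z$ with $q=n-s\ge b+1$ columns. Split $Z$ into its first $b$ rows $Z_1$ and its other $m-\nu+1$ rows $Z_2$.

Rotate $Z_2$ to diagonal form, with squared singular values $v_1>\dots>v_l>0$, and put $v_i=0$ for $l<i\le q$. The columns $g_1,\dots,g_q\in\mathbb R^b$ of the rotated $Z_1$ are still standard Gaussian and independent of $v$ and of the first $s$ columns. If $n\ge m$, then $l=1$.

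A hat will denote padding with $s$ leading zero coordinates. After dropping zero rows and columns, which occur only if $m>n$,
$$
W=\begin{bmatrix}K+\sum_{i\le q}\hat g_i\hat g_i^T&M\\M^T&\operatorname{diag}(v_1,\dots,v_l)\end{bmatrix},
\qquad
M=\big[\sqrt{v_1}\,\hat g_1\ \cdots\ \sqrt{v_l}\,\hat g_l\big].
$$
Here $K\ge0$ comes from the first $s$ columns. It has size $s+b$ and rank at most $s$.

Under $\mathbb Q$, the variables $(K,g,v)$ have a product measure $\kappa(dK)\,dg\,\pi(dv)$. We know nothing about $\kappa$. By (2),
$$
\pi(dv)=c\prod_iv_i^a\prod_{i<i'}(v_i-v_{i'})\,dv\qquad\text{for some }a\ge-\tfrac12.
$$
The Schur complement of the lower right block of $W-xI$ is
$$
K+\hat Y-xI,\qquad\text{where}\quad Y=\sum_{i\le q}\frac{x}{x-v_i}\,g_ig_i^T.
\tag{14}
$$

For $p\ge b$, the image of Lebesgue measure under $(g_1,\dots,g_p)\mapsto\sum g_ig_i^T$ is $c(\det Y)^{(p-b-1)/2}dY$ on $Y>0$. Let $\gamma$ be this measure for $p=q-1$. The measure for $p=q$ is $\preceq\gamma$ on $\{\|Y\|\le X\}$.

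Put $\Omega=\kappa\otimes\gamma$. Among pairs $(K,Y)$ with $Y>0$ and $\|K+\hat Y\|\le X$, define two sets:

- $\mathcal A$, where $K+\hat Y$ has at least $j$ eigenvalues within $X^3\epsilon$ of $x$;
- $\mathcal B$, where $K+\hat Y$ has fewer than $j$ eigenvalues within $X/4$ of $x$.

**Step 3: removing the last rows.** We claim that
$$
\mathbb Q(\mathcal E)\preceq\Omega(\mathcal A)+\Omega(\mathcal B).
\tag{15}
$$
On $\mathcal E$, all $v_i$ and $|g_i|^2$ are at most $X$, so integrating out any of these variables costs a factor $\preceq1$. Also $W-xI$ is negative definite in case $+$ and positive definite in case $-$.

First suppose that $|v_i-x|\le1$ for some $i\le l$. We show that $(K,\sum g_ig_i^T)\in\mathcal B$ almost everywhere. Otherwise, the upper left block of $W$ has $j$ eigenvalues within $X/4$ of $x$. Their eigenvectors and the coordinate vector of $v_i$ span a space of dimension $j+1$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. So the positive form $\pm(W-xI)$ has norm at most $X/4+1$ on this space. But only $j$ of its eigenvalues are below $X/2$, a contradiction. This part of $\mathcal E$ therefore has mass $\preceq\Omega(\mathcal B)$.

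Now suppose that $|v_i-x|>1$ for all $i\le l$, and take $Y$ from (14). Block elimination gives
$$
W-xI=L\big[(K+\hat Y-xI)\oplus\operatorname{diag}(v_i-x)\big]L^T,\qquad\|L\|,\ \|L^{-1}\|\le1+X.
$$
By Ostrowski's theorem, $K+\hat Y$ has $j$ eigenvalues within $X^3\epsilon$ of $x$. It remains to check the other conditions of $\mathcal A$ and to compare measures.

In case $+$, we have $v_i<X$, so $Y>0$ almost everywhere. The Schur complement is negative definite, so $\|K+\hat Y\|\le X$. For fixed $v$, the substitution $g_i\mapsto g_i\sqrt{X/(X-v_i)}$ expands volume. Hence the measure induced on $Y$ is $\preceq\gamma$.

In case $-$, we have $l=1$ and $v_1>2$. Put $Y_0=\sum_{i\ge2}g_ig_i^T$, so that $Y=Y_0-g_1g_1^T/(v_1-1)$. Then
$$
I\le K+\hat Y\le K+\hat Y_0\le XI.
$$
If $z\in\ker K$ has last $b$ coordinates $z'$, it follows that $z'^TYz'\ge|z|^2\ge|z'|^2$. Thus $z\mapsto z'$ is injective on $\ker K$. It is onto $\mathbb R^b$ because $\dim\ker K\ge b$. Therefore $I\le Y\le Y_0\le XI$.

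For fixed $(g_1,v_1)$, the matrix $Y$ is a translate of $Y_0$, which has measure $\gamma$. The density of $\gamma$ varies by a factor $\preceq1$ between $I$ and $XI$. So the measure induced on $Y$ is again $\preceq\gamma$.

In both cases this part of $\mathcal E$ has mass $\preceq\Omega(\mathcal A)$, which proves (15).

**Step 4: adding an eigenvalue.** Let $(\mathcal C,x_0)$ be either $(\mathcal A,x)$ or $(\mathcal B,X/2)$. Consider the set of $(K,g,v)$ where
$$
|v_1-x_0|\le\epsilon,\qquad|g_1|\le\epsilon,\qquad v_2,\dots,v_l\le X^{-2},\qquad(K,Y')\in\mathcal C,
$$
with $Y'=\sum_{i\ge2}\frac{x}{x-v_i}g_ig_i^T$. The factors $x/(x-v_i)$ tend to 1, so the set has mass $\succeq\epsilon^{b+1}\Omega(\mathcal C)$.

On this set, $|g_i|^2\le X$ for all $i$. Hence $W$ is within $C\epsilon\sqrt X$ of $W^\circ\oplus[x_0]$, where $W^\circ$ is obtained by setting $g_1=0$ and deleting the row and column of $v_1$. In turn, $W^\circ$ is within $O(1)$ of $(K+\hat Y')\oplus0_{l-1}$. In particular, $\|W\|\le X+C$.

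If $\mathcal C=\mathcal B$, these approximations place $W$ in the event of (13). The zero block causes no trouble, since it is absent in case $-$.

If $\mathcal C=\mathcal A$, apply block elimination to $W^\circ-xI$. Its Schur complement is $K+\hat Y'-xI$, and the eliminating matrix and its inverse are bounded. So $W^\circ$ has $j$ eigenvalues within $CX^3\epsilon$ of $x$. Together with $x_0=x$, this places $W$ in the event of (12).

Combining these two bounds with (11) and (15), and cancelling $e^{\theta X}$, gives
$$
\epsilon^{\,b+1+j(j+1)/2}\ \preceq\ \epsilon^{(j+1)(j+2)/2}+e^{-cX}.
$$
Since $\epsilon=e^{-\sqrt X}$, this forces $b+1+j(j+1)/2\ge(j+1)(j+2)/2$, that is, $b\ge j$. This proves Theorem 3.

## Discussion

The main example of (Brooks 2024) has $m=n=1000$ and spiked standard deviations 100, 30 and 10, and it is sampled with four diagonals. By the Corollary, no triangular matrix with independent entries achieves three. By Theorem 3, a model of bandwidth 2 cannot even keep the six entries in the last three columns of the unspiked model, independent of the rest. If the third standard deviation were instead below 1, Theorem 2 would give three diagonals, while independent entries would still need four.

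Some cases remain open. Theorem 1 uses $n\ge m$ and the triangular shape, which make $H$ nearly diagonal when its singular values nearly coincide. For repeated spikes it settles the bidiagonal case, but we have not shown that bandwidth $k$ is necessary in general. Theorem 3 covers repeated spikes and the pseudo-Wishart case, but for $m>n$ it gives no bound in terms of $k_-$.

All the lower bounds concern exact sampling from a single matrix. They do not restrict approximate samplers, or methods that solve a sequence of eigenvalue problems (Dubbs et al. 2013; Forrester 2013).
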